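\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cM}{\mathcal{M}}

\title{\bf Block-diagonalizing ultrametric 4-replica matrices\\
with an incidence matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the known block-diagonal form of ultrametric
4-replica matrices $M^{\alpha\beta;\gamma\delta}$, for integer box sizes and any
finite number $R$ of steps of replica symmetry breaking. It yields the blocks in
terms of Replica Fourier Transforms, their multiplicities, and the Dyson equation
for the inverse when there is one. All of these follow from three identities for
the matrix that records which replicas belong to which pairs. The formulas are
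stated for ratios of successive box sizes at least $4$; the changes needed for
ratios $2$ and $3$ are also proved.
\end{abstract}

\begin{center}{\bf R\'esum\'e}\end{center}

Nous donnons une preuve courte de la forme diagonale par blocs des matrices
ultram\'etriques \`a quatre r\'epliques, avec les multiplicit\'es et, dans le cas
inversible, l'\'equation de Dyson. Les tailles des bo\^{\i}tes sont enti\`eres et
$R$ est fini; les rapports de tailles $2$ et $3$ sont trait\'es \`a part. Tout
d\'ecoule de trois identit\'es portant sur une matrice d'incidence.

\bigskip\bigskip

Fluctuations around Parisi's solution \cite{Parisi} are governed by a mass matrix
$M^{\alpha\beta;\gamma\delta}$, indexed by two pairs of replicas, and by its
inverse, the propagator $G$. With $n$ replicas and $R$ steps of replica symmetry
breaking, $M$ generically splits into $n$ blocks of size $R+1$, the
Longitudinal-Anomalous (LA) sector, and a diagonal remainder, the Replicon sector
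\cite{KD,TDK}. De Dominicis, Carlucci and Temesv\'ari \cite{DCT} expressed these
blocks, and the Dyson equation that relates $G$ to $M$, through Replica Fourier
Transforms (RFT) of the components of $M$. Theirs is the result proved below.

Several derivations exist. In \cite{TDK} explicit families of basis vectors are
constructed, and the long verifications are largely left to the reader. In
\cite{DCT} the transform is applied to sums over trees of five and six replicas.
Characters of an abelian group are used in \cite{CD} for the LA eigenvalue
equation, and in \cite{PD,CrD} for the whole diagonalization, which then starts
from a list of the 4-replica trees. The block structure has also been obtained from
representations of wreath products \cite{BZ}, and $p$-adic analysis has been
applied to the problem in \cite{PS}.

The present proof needs no list of trees, no characters and no construction of
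Replicon eigenvectors. It rests on the map $U$ that turns a function $x_\alpha$ of
one replica into the function $x_\alpha+x_\beta$ on the pairs of a given overlap,
and on the identities
\[
 U^TU=\bD,\qquad M=D+\tfrac14\,U\bK U^T,\qquad DU=U\bL .
\]
Here $\bD$, $\bK$, $\bL$ are arrays of ordinary 2-replica Parisi matrices, and $D$
is built from tensor products of such matrices. Section 1 recalls the 2-replica
case. The first identity is proved in section 2 and the other two in section 3.
The blocks and their multiplicities are read off in section 4, and one
multiplication gives the Dyson equation in section 5. Nothing is assumed from the
papers just cited.

The closest earlier work is that of Crisanti and De Dominicis \cite{CrD}. Written
entry by entry, the middle identity is their decomposition (eqs.~(65), (71), (85),
(86) of the arXiv version). They obtain it by summing tree diagrams with symmetry
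factors, remark that it could be the starting point of a diagonalization in replica
space, and then proceed in Fourier space. What is added here is a proof of that
decomposition by one count of boxes, and its use as a factorization: together with
the two other identities, it leaves no sum over replicas to be done. Passing from
$UU^T$ to $U^TU$ is the classical way to find the spectrum of a line graph
\cite{BH}, and for $R=0$ the vectors $x_\alpha+x_\beta$ are the familiar
longitudinal and anomalous modes of de Almeida and Thouless \cite{AT}. The
inversion in section 5 is an instance of Woodbury's formula \cite{W}.

\section{Parisi matrices and the RFT}

Let $n=p_0>p_1>\dots>p_{R+1}=1$ be integers, each dividing the preceding one. The
$n$ replicas form one $0$-box, and each $j$-box, of size $p_j$, is divided into
$(j+1)$-boxes. The overlap $\alpha\cap\beta$ is the largest $j$ such that $\alpha$
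and $\beta$ share a $j$-box. The indices $r,s$ run from $0$ to $R$. We write $[S]$
for $1$ if the statement $S$ is true and $0$ otherwise, and set
\[
 \delta_r=p_r-p_{r+1},\qquad \bar\delta_0=\frac1{p_0},\qquad
 \bar\delta_k=\frac1{p_k}-\frac1{p_{k-1}}\quad(1\le k\le R+1).
\]

Define $(E_j)_{\alpha\beta}=[\alpha\cap\beta\ge j]$. Then $E_j/p_j$ is the
orthogonal projector on the space $C_j$ of vectors that are constant on $j$-boxes.
These spaces increase with $j$ and have dimension $n/p_j$. Hence $\RR^n$ is the
orthogonal sum of $W_0=C_0$ and of the $W_k=C_k\cap C_{k-1}^\perp$,
$1\le k\le R+1$, with
\begin{equation}\label{E}
 \dim W_k=\mu(k)\equiv n\bar\delta_k,\qquad
 E_j=p_j\,[j\ge k]\quad\text{on }W_k .
\end{equation}
A Parisi matrix $A_{\alpha\beta}=A_{\alpha\cap\beta}$ equals
$\sum_j(A_j-A_{j-1})E_j$, where $A_{-1}=0$. Its eigenvalue on $W_k$ is thus
$\sum_{j\ge k}p_j(A_j-A_{j-1})$, which is its RFT \cite{MP,DCT}.

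The same construction inside one $(r+1)$-box $B$ splits $\RR^B$ into spaces
$W_k^B$, $r+1\le k\le R+1$, the first of which consists of the constants. For
$j\ge r+1$, $E_j$ acts on $W^B_k$ as in (\ref{E}), and
\begin{equation}\label{dimB}
 \dim W_k^B=p_{r+1}\,\bar\delta_{k|r},\qquad
 \bar\delta_{k|r}\equiv
 \begin{cases}1/p_{r+1},&k=r+1,\\ \bar\delta_k,&k>r+1.\end{cases}
\end{equation}
Moreover
\begin{equation}\label{restrict}
 x\in W_k\quad\Longrightarrow\quad x|_B\in W^B_{\max(k,r+1)} .
\end{equation}
Indeed, for $k\le r+1$ the vector $x$ is constant on $B$. For $k>r+1$, belonging
to $W_k$ means being constant on $k$-boxes with zero sum on $(k-1)$-boxes, and
both properties pass to $x|_B$.

\section{From replicas to pairs}

Let $V$ be the space of real functions $f^{\alpha\beta}$ of an unordered pair of
distinct replicas. In scalar products and matrix products each pair is counted
once. Define $U_r:\RR^n\to V$ by
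\begin{equation}\label{U}
 (U_rx)^{\alpha\beta}=(x_\alpha+x_\beta)\,[\alpha\cap\beta=r],
 \qquad\text{so that}\qquad
 (U_r^Tf)_\alpha=\sum_{\beta:\,\alpha\cap\beta=r}f^{\alpha\beta}.
\end{equation}
Clearly $U_r^TU_s=0$ for $r\ne s$. Every replica has overlap $r$ with $\delta_r$
others, so $U_r^TU_r=\delta_r+E_r-E_{r+1}$. In terms of the weights of the RFT on
a tree \cite{DCT},
\[
 p_j^{(i)}=2^{[j>i]}\,p_j\quad(i\ge-1),\qquad
 p_j^{(r,s)}=2^{[j>r]+[j>s]}\,p_j ,
\]
eq.~(\ref{E}) gives
\begin{equation}\label{gram}
 U_r^TU_r=p_r^{(k-1)}-p_{r+1}^{(k-1)}\equiv\delta_r^{(k-1)}\quad\text{on }W_k .
\end{equation}
This number is $2\delta_r$ for $k\le r$, $p_r-2p_{r+1}$ for $k=r+1$, and
$\delta_r$ for $k>r+1$.

We gather the $U_r$ into one map,
\[
 U:\RR^{R+1}\otimes\RR^n\to V,\qquad U(c\otimes x)=\sum_rc^r\,U_rx .
\]
Given matrices $Y_0,\dots,Y_{R+1}$ of size $R+1$, the bold letter $\mathbf Y$ will
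denote the operator equal to $Y_k\otimes1$ on $\RR^{R+1}\otimes W_k$. Such
operators are multiplied and transposed separately for each $k$. If $\Delta_k$ is
the diagonal matrix with entries $\delta_r^{(k-1)}$, we have obtained the first
identity,
\begin{equation}\label{I}
 U^TU=\bD .
\end{equation}

\section{Kernels and the splitting of $M$}

For two pairs $\alpha\beta$ and $\gamma\delta$ put $r=\alpha\cap\beta$,
$s=\gamma\cap\delta$ and
\[
 u=\max(\alpha\cap\gamma,\alpha\cap\delta),\qquad
 v=\max(\beta\cap\gamma,\beta\cap\delta),\qquad t=\max(u,v).
\]
A matrix $M$ acting on $V$ is called {\it ultrametric} if its entries have the
following form.
\begin{itemize}
\item[(i)] If $r=s$ and $u,v\ge r+1$, then
$M^{\alpha\beta;\gamma\delta}=M^{r;r}_{u;v}=M^{r;r}_{v;u}$. These are the
{\it Replicon configurations}: both pairs join the same two $(r+1)$-boxes.
\item[(ii)] In every other case $M^{\alpha\beta;\gamma\delta}=M^{r;s}_t$.
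\end{itemize}
We do not require $M^{r;s}_t=M^{s;r}_t$. Adopt the boundary conventions
$M^{r;s}_{-1}=0$ and $M^{r;r}_{u;r}=M^{r;r}_{r;u}=M^{r;r}_u$ for $u\ge r$, and
write, for $i,j\ge r+1$,
\[
 d^{\,r}_{ij}=M^{r;r}_{i;j}-M^{r;r}_{i-1;j}-M^{r;r}_{i;j-1}+M^{r;r}_{i-1;j-1}.
\]
The LA and Replicon {\it kernels} of $M$ are the single and double RFT's
\begin{align}
 K^{r;s}_k&=\sum_{j=k}^{R+1}p_j^{(r,s)}\bigl(M^{r;s}_j-M^{r;s}_{j-1}\bigr),
   &&0\le k\le R+1,\label{KA}\\
 K^{r;r}_{k;l}&=\sum_{i=k}^{R+1}\sum_{j=l}^{R+1}p_i\,p_j\,d^{\,r}_{ij},
   &&r+1\le k,l\le R+1.\label{KR}
\end{align}
Taking differences and summing again, with kernels equal to zero at the index
$R+2$, one recovers the components:
\begin{gather}
 M^{r;s}_t=\sum_{k=0}^t\frac{K^{r;s}_k-K^{r;s}_{k+1}}{p_k^{(r,s)}},\qquad
 d^{\,r}_{kl}=\frac{K^{r;r}_{k;l}-K^{r;r}_{k+1;l}-K^{r;r}_{k;l+1}
   +K^{r;r}_{k+1;l+1}}{p_k\,p_l},\label{invA}\\
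 M^{r;r}_{u;v}=M^{r;r}_u+M^{r;r}_v-M^{r;r}_r
   +\sum_{i=r+1}^u\sum_{j=r+1}^vd^{\,r}_{ij}.\label{invR}
\end{gather}
Thus every choice of kernels with $K^{r;r}_{k;l}=K^{r;r}_{l;k}$ comes from an
ultrametric matrix.

\subsection{The LA part}

Let $K_k$ be the matrix $(K^{r;s}_k)$ and {\it define} ${}_AM=\frac14U\bK U^T$. By
(\ref{E}) and (\ref{KA}), the $(r,s)$ block of $\bK$ is the Parisi matrix
$\sum_j(p_j^{(r,s)}/p_j)(M^{r;s}_j-M^{r;s}_{j-1})E_j$. Hence
\begin{equation}\label{AM}
 {}_AM^{\alpha\beta;\gamma\delta}
 =\sum_{j=0}^{R+1}\frac{p_j^{(r,s)}}{4p_j}\,N_j\,
   \bigl(M^{r;s}_j-M^{r;s}_{j-1}\bigr),
\end{equation}
where $N_j=(U_rE_jU_s^T)^{\alpha\beta;\gamma\delta}$ counts the cross-overlaps
$\alpha\cap\gamma$, $\alpha\cap\delta$, $\beta\cap\gamma$, $\beta\cap\delta$ that
are at least $j$. Counting box by box,
\[
 N_j=\sum_{j\text{-boxes }B}|B\cap\{\alpha,\beta\}|\;|B\cap\{\gamma,\delta\}| .
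\]

Some $j$-box meets both pairs if and only if $j\le t$. If two of them do, each pair
has one member in each of the two boxes. Then $r=s<j\le\min(u,v)$, which is a
Replicon configuration. So in any other configuration, and for $j\le t$, exactly
one box contributes. It holds $2^{[j\le r]}$ members of the first pair and
$2^{[j\le s]}$ of the second, whence
\[
 N_j=\frac{4p_j}{p_j^{(r,s)}}\,[j\le t],
\]
and (\ref{AM}) telescopes to $M^{r;s}_t$.

In a Replicon configuration the four cross-overlaps are $u,v,r,r$. Then $N_j=4$
for $j\le r$ and $N_j=[j\le u]+[j\le v]$ for $j>r$, and (\ref{AM}) telescopes to
$M^{r;r}_u+M^{r;r}_v-M^{r;r}_r$.

\subsection{The Replicon part}

We therefore have the second identity,
\begin{equation}\label{II}
 M=D+\tfrac14\,U\bK U^T ,
\end{equation}
where $D$ (the ${}_RM$ of \cite{DCT}) equals the double sum in (\ref{invR}) on
Replicon configurations and vanishes elsewhere.

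Call a {\it cell} of level $r$ the set of pairs joining two given $(r+1)$-boxes
$B\ne B'$ of one $r$-box. The $n\delta_r/2$ pairs of overlap $r$ are partitioned
into $n\delta_r/(2p_{r+1}^2)$ cells, and $D$ does not connect different cells. The
functions on one cell form $\RR^B\otimes\RR^{B'}$. For $\alpha,\gamma\in B$ and
$\beta,\delta\in B'$ we have $u=\alpha\cap\gamma$ and $v=\beta\cap\delta$, so on
this space
\[
 D=\sum_{i,j\ge r+1}d^{\,r}_{ij}\;E_i\otimes E_j .
\]
By (\ref{E}) and (\ref{KR}), its value on $W_k^B\otimes W_l^{B'}$ is
$K^{r;r}_{k;l}$. Let $V_{r;k,l}$ be the sum, over the cells of level $r$, of the
spaces $W_k^B\otimes W_l^{B'}+W_l^B\otimes W_k^{B'}$. We get an orthogonal
decomposition, independent of $M$:
\begin{equation}\label{D}
 V=\bigoplus_{r<k\le l}V_{r;k,l},\qquad
 D=K^{r;r}_{k;l}\quad\text{on }V_{r;k,l}.
\end{equation}
By (\ref{dimB}),
\begin{equation}\label{reg}
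 \dim V_{r;k,l}=2^{[k\ne l]}\,\mu_{\rm reg}(r;k,l),\qquad
 \mu_{\rm reg}(r;k,l)\equiv\frac n2\,\bar\delta_{k|r}\,\bar\delta_{l|r}\,\delta_r .
\end{equation}

Finally, on a cell of level $r$ the function $U_rx$ is
$x|_B\otimes1+1\otimes x|_{B'}$. So (\ref{restrict}) gives
\begin{equation}\label{incl}
 U_rW_k\subset V_{r;\,r+1,\,\max(k,r+1)} .
\end{equation}
With $\Lambda_k$ the diagonal matrix of entries
$\Lambda_k(r)=K^{r;r}_{r+1;\max(k,r+1)}$, this is the third identity,
\begin{equation}\label{III}
 DU=U\bL .
\end{equation}

\section{The eigenvalue problem}

{\bf Theorem, first part.} {\it Suppose $p_r/p_{r+1}\ge4$ for all $r$. There is an
orthogonal basis of $V$ in which every ultrametric matrix $M$ is block-diagonal,
with the following blocks and no others.
\begin{itemize}
\item[(i)] For $0\le k\le R+1$, $\mu(k)$ copies of the $(R+1)\times(R+1)$ matrix
$\cM_k=\Lambda_k+\frac14K_k\Delta_k$, that is,
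\begin{equation}\label{block}
 \cM_k^{r;s}=\Lambda_k(r)\,[r=s]+\tfrac14\,K^{r;s}_k\,\delta_s^{(k-1)} .
\end{equation}
\item[(ii)] For $0\le r<k\le l\le R+1$, $2^{[k\ne l]}\mu(r;k,l)$ copies of the
number $K^{r;r}_{k;l}$, where
\begin{equation}\label{mu}
 \mu(r;k,l)=\frac n2\,\bar\delta_{k|r}\,\bar\delta_{l|r}
 \Bigl(p_r-\bigl(1+[k=r+1]+[l=r+1]\bigr)p_{r+1}\Bigr).
\end{equation}
\end{itemize}}

\noindent
The factor $2^{[k\ne l]}$ disappears if $(k,l)$ and $(l,k)$ are counted separately,
as in \cite{DCT}. The two sectors are the two terms of $V=\im U\oplus\ker U^T$.

\subsection{The L and A sectors}

The identities (\ref{I}), (\ref{II}) and (\ref{III}) give
\[
 MU=U\bigl(\bL+\tfrac14\bK\bD\bigr),\qquad\text{i.e.}\qquad
 MU_sx=\sum_r\cM_k^{r;s}\,U_rx\quad(x\in W_k).
\]
Let $x$ run through an orthogonal basis of each $W_k$. By (\ref{I}), and since all
$\delta_r^{(k-1)}$ are positive, the vectors $U_rx$ form an orthogonal basis of
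$\im U$. Each $x\in W_k$ contributes one block $\cM_k$, which proves (i). The
longitudinal block is $k=0$, where $\frac14\delta_s^{(-1)}=\frac12\delta_s$, and
the others are the anomalous blocks.

An eigenvector $c$ of $\cM_k$ thus gives the eigenvectors
$f^{\alpha\beta}=c^{\alpha\cap\beta}(x_\alpha+x_\beta)$ of $M$, with
$0\ne x\in W_k$. To get those of \cite{DCT}, take for $x$ the column $\nu$ of
$\frac12(E_k/p_k-E_{k-1}/p_{k-1})$. With $r=\alpha\cap\beta$ and
$t=\max(\alpha\cap\nu,\beta\cap\nu)$, the $j$-box of $\nu$ holds
$2^{[j\le r]}[j\le t]$ members of the pair, so
\[
 f^{\alpha\beta}=c^r\left(\frac{[t\ge k]}{p_k^{(r)}}
   -\frac{[t\ge k-1]}{p_{k-1}^{(r)}}\right).
\]
The terms with index $k-1$ are absent for $k=0$.

\subsection{The R sector}

On $\ker U^T=(\im U)^\perp$, eq.~(\ref{II}) says that $M=D$. Now $\im U$ is the
orthogonal sum of the spaces $U_rW_j$, of dimension $\mu(j)$, and by (\ref{incl})
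each of them lies in a single $V_{r;k,l}$. So $\ker U^T$ is the sum of the
orthogonal complements that they leave in the $V_{r;k,l}$, and on each complement
$M=K^{r;r}_{k;l}$. The dimension to be removed from (\ref{reg}) is
\begin{equation}\label{sing}
 \begin{cases}
  0,& r+1<k\le l,\\
  \mu(l)=n\bar\delta_l,& r+1=k<l,\\
  \sum_{j\le r+1}\mu(j)=n/p_{r+1},& r+1=k=l.
 \end{cases}
\end{equation}
The subtraction gives (\ref{mu}), and the first part is proved.

The numbers (\ref{sing}) are $-2^{[k\ne l]}\mu_{\rm sing}(r;k,l)$, where
$\mu_{\rm sing}=\mu-\mu_{\rm reg}$ is the singular multiplicity of \cite{DCT}. Thus
$\mu_{\rm reg}$ counts the eigenvectors of $D$, and $-\mu_{\rm sing}$ counts those
among them that lie in the LA sector.

\section{The Dyson equation}

{\bf Theorem, second part.} {\it Suppose again $p_r/p_{r+1}\ge4$ for all $r$. An
ultrametric matrix $M$ determines its kernels. If $M$ is invertible, then
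$G=M^{-1}$ is ultrametric, and its kernels $F$ are the unique solution of
\begin{gather}
 K^{r;r}_{k;l}\,F^{r;r}_{k;l}=1,\label{DysonR}\\
 F^{r;s}_k=-\frac{K^{r;s}_k}{\Lambda_k(r)\,\Lambda_k(s)}
  -\sum_{q=0}^R\frac{K^{r;q}_k}{\Lambda_k(r)}\,
   \frac{\delta_q^{(k-1)}}4\,F^{q;s}_k .\label{DysonA}
\end{gather}
The components of $G$ are given by (\ref{invA}) and (\ref{invR}), with $F,G$ in
place of $K,M$.}

\subsection{Products and the inverse}

All the multiplicities in the first part are positive. So $M$ determines the
$K^{r;r}_{k;l}$ and the $\cM_k$, hence also
$K_k=4(\cM_k-\Lambda_k)\Delta_k^{-1}$. For the same reason, $M$ is invertible if
and only if all the $K^{r;r}_{k;l}$ and all the $\cM_k$ are.

Let $M'=D'+\frac14U\bK'U^T$ be a second ultrametric matrix. As $D'$ and $\bL'$ are
symmetric, (\ref{III}) also gives $U^TD'=\bL'U^T$. Multiplying out,
\begin{equation}\label{prod}
 MM'=DD'+\tfrac14\,U\bigl(\bL\bK'+\tfrac14\bK\bD\bK'+\bK\bL'\bigr)U^T .
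\end{equation}
By (\ref{II}) and (\ref{D}), the right side is the ultrametric matrix with kernels
\[
 K^{r;r}_{k;l}\,K'^{\,r;r}_{k;l}\qquad\text{and}\qquad \cM_kK'_k+K_k\Lambda'_k .
\]
For invertible $M$, take for $M'$ the ultrametric matrix $G$ with kernels
\begin{equation}\label{F}
 F^{r;r}_{k;l}=1/K^{r;r}_{k;l},\qquad F_k=-\cM_k^{-1}K_k\Lambda_k^{-1}.
\end{equation}
Then $DD'=1$ and $\Lambda'_k=\Lambda_k^{-1}$, the bracket in (\ref{prod}) vanishes,
and $MG=1$. The second formula in (\ref{F}) is equivalent to
$\Lambda_kF_k=-K_k\Lambda_k^{-1}-\frac14K_k\Delta_kF_k$, which is (\ref{DysonA}).
This proves the second part.

The remaining relations of \cite{DCT} are immediate.
\begin{itemize}
\item[(i)] Since $\Lambda_k$ and $\Delta_k$ commute, (\ref{F}) gives
$\cM_k(\Lambda_k^{-1}+\frac14F_k\Delta_k)=1$. In terms of
$\overline F_k=-\Lambda_kF_k\Lambda_k$, eq.~(\ref{DysonA}) reads
$\overline F_k=K_k-\frac14K_k\Delta_k\Lambda_k^{-1}\overline F_k$.
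\item[(ii)] By (\ref{I}) and (\ref{II}),
\[
 \tr M=\sum_r\sum_{k,l\ge r+1}\mu_{\rm reg}(r;k,l)\,K^{r;r}_{k;l}
   +\tfrac14\sum_k\mu(k)\tr(K_k\Delta_k).
\]
So when a trace is computed sector by sector, the terms in $\mu_{\rm sing}$ cancel
the terms $\mu(k)\Lambda_k(r)$. By (\ref{prod}) this also applies to $MG$, or to
any product of ultrametric matrices.
\end{itemize}

\subsection{Box ratios 2 and 3}

These ratios were set aside in \cite{TDK}. When they are present, some components
label no entry of $M$ and may be given any value. In particular $M^{r;r}_r$ occurs
only if an $r$-box contains at least four $(r+1)$-boxes, and $M^{r;r}_t$ with
$t>r$ only if it contains at least three. Sections 1--3 and eq.~(\ref{prod}) made
no use of the ratios, and hold for any choice of the free values.

Section 4 used only $\delta_r^{(k-1)}>0$, which fails exactly when $p_r=2p_{r+1}$
and $k=r+1$. In that case $U_rW_{r+1}=0$ by (\ref{gram}). One must then delete row
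and column $r$ from $\cM_{r+1}$, and omit the term $j=r+1$ in the last line of
(\ref{sing}), which makes $\mu(r;r+1,r+1)$ zero. With these two changes the first
part holds for all ratios.

Now let $M$ be invertible. Its Replicon kernels of positive multiplicity are
eigenvalues, hence nonzero. Those of multiplicity zero are $K^{r;r}_{r+1;r+1}$ if
$p_r=3p_{r+1}$, and all the $K^{r;r}_{r+1;l}$ if $p_r=2p_{r+1}$. By (\ref{KR}),
such a $K^{r;r}_{r+1;l}$ contains the free component $M^{r;r}_{l-1}$ with
coefficient $p_{r+1}p_l$, and no $M^{r;r}_t$ with $t<l-1$. Choosing these
components in order of decreasing $l$, we make all such kernels equal to $1$. A
deleted column of $\cM_{r+1}$ then has $1$ on the diagonal and $0$ elsewhere, so
the full block is invertible because the reduced one is. With this choice
(\ref{F}) is defined and gives kernels for $M^{-1}$ that obey (\ref{DysonR}) and
(\ref{DysonA}). The kernels are, however, no longer determined by the matrix.

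\section{Conclusion}

Each factor in the block $\cM_k=\Lambda_k+\frac14K_k\Delta_k$ has come from one
elementary fact:
\begin{itemize}
\item[(i)] $\Delta_k$, from $U_r^TU_r$ being a Parisi matrix;
\item[(ii)] $K_k$, with the weights $1,2,4$ of the RFT on a tree, from the fact
that outside Replicon configurations at most one box of each size meets both pairs;
\item[(iii)] $\Lambda_k$, from each term of $x_\alpha+x_\beta$ being constant in
one of the two variables.
\end{itemize}
Completeness is the decomposition $V=\im U\oplus\ker U^T$, and the Dyson equation
is the product rule (\ref{prod}). The formulas obtained are rational in the box
sizes. Their continuation to $n\to0$, and the limit $R\to\infty$, are the usual
prescriptions of the replica method, and no claim about them is made here.

\end{document}
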